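# Conditional Optimal Transport with Continuous Treatment: Exact Finite Penalties via Stability of Kantorovich Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting long-term observational data with a short-term experiment requires aligning the laws of the short-term outcomes $s\in\mathbb R^q$ given the covariates and treatment $z$. For continuous $z$ this is a continuum of transport problems. The usual substitute is one joint problem that penalizes moving $z$, justified by letting the penalty tend to infinity. We show that a finite penalty can be exact, and we determine for which power costs.

Suppose that the outcomes are bounded and that one family of conditional laws has densities bounded above and below on a fixed convex body. Suppose also that the $r$-th roots of all conditional probabilities (their logarithms if $r=\infty$) are uniformly Lipschitz in $z$, with $r\ne q$. Then the cost $|s-s'|^p+\beta\,\mathsf d(z,z')^\kappa$ is exact at a finite $\beta$ for all such families if and only if
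$$\kappa\le\min\{1,\ p-1,\ r/q\}.$$
The Euclidean and squared Euclidean choices both fail. The mixed choice $p=2,\kappa=1$ succeeds when $r>q$, and for $r=\infty$ its penalty grows at most logarithmically in $q$ when the other constants are fixed.

The proof rests on a sharp supremum-norm stability theorem for Kantorovich potentials under reweighting, in which the compactly supported target measures are arbitrary. For $r>q$ we deduce a convergence rate for the plug-in estimator of the conditional cost. Under further Lipschitz conditions, we also deduce a generalization bound for long-term dose-response curves that accounts for the confounding left by learned weights.

## 1 Introduction

Experiments usually end before the outcome of interest can be measured. Observational records cover longer periods, but they are confounded. Under latent unconfoundedness [2], the two sources identify long-term effects together, because the short-term outcomes recorded in both reveal the confounding.

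Yang et al. [1] apply this idea to the long-term Heterogeneous Dose-Response Curve (HDRC). They reweight the observational sample until the law of the short-term outcomes $S$, given covariates and treatment $Z=(X,A)$, agrees with the experimental one. To compute the weights, they bound the conditional Optimal Transport (OT) cost by the OT cost between the joint laws of $(Z,S)$.

That bound [1, Theorem 2] assumes that every change in $Z$ costs more than any change in $S$. No continuous cost has this property on a continuum of doses. For example, a patient given 10 mg can be matched with one given 10.01 mg almost for free. The joint problem will make such matches whenever they save cost in $S$, and it will then understate the conditional mismatch. Work on conditional OT deals with this by sending the penalty on $Z$ to infinity [4–9]. A diverging penalty, however, also magnifies the sampling error in $Z$.

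We ask whether the inequality sought in [1] holds for continuous $Z$, with a continuous cost and a finite penalty. There are two challenges. First, we must find the property of the conditional problems that rules out profitable short moves in $Z$. It turns out to be regularity in $z$ of the Kantorovich potentials, in the supremum norm. Second, we must establish this regularity when the transport maps are discontinuous, as they are for discrete outcomes or disconnected supports. The available linear stability estimates for such targets are in mean square, which is too weak here.

We make four contributions.

- *First*, for bounded outcomes and conditional laws satisfying Assumption 1, we characterize the power costs that admit an exact finite penalty, apart from one boundary case (Theorem 2).
- *Second*, we prove a supremum-norm stability estimate with optimal exponents. It covers sources comparable to the uniform law on a convex body and arbitrary compactly supported targets (Theorem 1).
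- *Third*, under a log-Lipschitz condition, we show that the population version of the entropy-regularized weighting in [1] solves all the conditional weighting problems exactly (Theorem 3).
- *Finally*, under the conditions that make the mixed cost exact, we derive a plug-in estimation rate. For Lipschitz regressions and weights that are bounded and log-Lipschitz in $z$, we also derive a generalization bound for the HDRC (Theorems 4 and 5).

## 2 Related Work

**Long-term Causal Inference.** Athey, Chetty and Imbens [2] introduced latent unconfoundedness. Yang et al. [1] treat continuous doses by reweighting, and Ma et al. [3] develop orthogonal learners for heterogeneous long-term effects. The generalization bound of [1] presumes that the weights have already removed the unobserved confounding. Ours includes the part that remains.

**Conditional Optimal Transport.** Carlier, Galichon and Santambrogio [4] showed that optimal maps become triangular as the weights of a quadratic cost degenerate. This limit underlies methods for conditional sampling [5–8] and for partial identification [9]. Lin et al. [9] compute a gap of order $1/\beta$ in a Gaussian model. Cheng and Schwing [11] describe their penalized coupling as exact for discrete conditions and approximate for continuous ones. A different estimator of the conditional cost discretizes $Z$ [10]. We know of no earlier exactness theorem for a continuous cost and a continuous conditioning variable. The general principle that a nonsmooth penalty is exact for a Lipschitz objective is classical [12].

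**Stability of Optimal Transport.** The closest result to Theorem 1 is due to Delalande and Mérigot [13]. For the quadratic cost, they bound the variance of a difference of potentials by the $\chi^2$ divergence of the targets. Mean-square estimates are also known for power costs [14], and recent work makes them linear in $W_2$ for log-concave sources [15]. Interpolating an $L^2$ bound of size $\varepsilon$ with a Lipschitz bound gives only $\varepsilon^{2/(q+2)}$ in the supremum norm. Stronger norms have been reached by linearizing the Monge–Ampère equation for regular densities [16, 17], or by regularizing the transport problem [18, 19]. We need neither a regular target nor regularization. Our proof uses a comparison of level sets of potentials in the spirit of [20], McCann's interpolation inequality [21], and an iteration of De Giorgi type.

## 3 Preliminary

### 3.1 Optimal Transport

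Let $c$ be a continuous cost on a product of compact metric spaces. Write $W_c(\rho,\nu)=\min_\pi\int c\,d\pi$, where $\pi$ ranges over the couplings of $\rho$ and $\nu$. Write $\operatorname{osc}f=\max f-\min f$. We use three standard facts [21, 22].

**(F1)** There are continuous $\phi,\psi$ with $\phi(s)+\psi(s')\le c(s,s')$ and $\int\phi\,d\rho+\int\psi\,d\nu=W_c(\rho,\nu)$. We call any such pair *potentials*. They satisfy $\phi+\psi=c$ on the support of every optimal plan. They can be chosen as $c$-transforms of each other:
$$\phi(s)=\min_{s'}[c(s,s')-\psi(s')],\qquad \psi(s')=\min_s[c(s,s')-\phi(s)].$$
A $c$-transform has oscillation at most $\operatorname{osc}c$. The first identity holds automatically when $\rho$ has full support.

**(F2)** Consequently, $|W_c(\rho,\nu)-W_c(\rho',\nu')|\le(\operatorname{osc}c)\,[\mathrm{TV}(\rho,\rho')+\mathrm{TV}(\nu,\nu')]$.

**(F3)** Let $\mathrm{vol}$ be the uniform probability measure on a convex body $\Omega\subset\mathbb R^q$, and let $E\subset\Omega$ have positive volume. Let $(\xi_0,\xi_1)$ be the optimal quadratic coupling of the uniform laws on $E$ and $\Omega$. For $\sigma\in[0,1]$, the point $\xi_\sigma=(1-\sigma)\xi_0+\sigma\xi_1$ has density at most
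$$\big[(1-\sigma)\,\mathrm{vol}(E)^{1/q}+\sigma\big]^{-q}$$
with respect to $\mathrm{vol}$. This is McCann's inequality: along each trajectory, the density raised to the power $-1/q$ is concave in $\sigma$.

### 3.2 Long-term HDRC and Conditional Alignment

Let $Z=(X,A)$ take values in a compact metric space $(\mathcal Z,\mathsf d)$. The law of $(Z,S)$ is $Q=Q^Z\otimes Q_z$ in the experiment and $P=P^Z\otimes P_z$ in the observational data. Each $Q_z$ lives on a convex body $\Omega\subset\mathbb R^q$, and each $P_z$ lives on a compact set $\mathcal S\subset\mathbb R^q$. Put $\Delta=\operatorname{diam}(\Omega\cup\mathcal S)$.

Let $m(z,s)$ be the observational regression of the long-term outcome $Y$ on $(Z,S)$. Under the identification assumptions of [1, 2] and the overlap condition $Q_z\ll P_z$, the HDRC $\mu(x,a)=\mathbb E[Y(a)\mid X=x]$ is
$$\mu(z)=\int m(z,s)\,Q_z(ds).\tag{1}$$
Only Theorem 5 uses (1).

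We compare the conditional and joint costs
$$OT^{con}(Q,P)=\int W_c(Q_z,P_z)\,Q^Z(dz),$$
$$OT_{\beta,\kappa}(Q,P)=\min_\pi\int\big[c(s,s')+\beta\,\mathsf d(z,z')^\kappa\big]\,d\pi,$$
where $\pi$ couples $(z,s)\sim Q$ with $(z',s')\sim P$. We abbreviate $OT_{\beta,1}$ to $OT_\beta$.

If $Q^Z=P^Z$, then $OT_{\beta,\kappa}\le OT^{con}$, because joint potentials are feasible in every conditional problem. The inequality needed in [1] is the opposite one.

To measure how conditional laws vary, set $F_r(x)=rx^{1/r}$ for $1\le r<\infty$ and $F_\infty(x)=\log x$. Define
$$D_r(\nu,\nu')=\sup_E\big|F_r(\nu(E))-F_r(\nu'(E))\big|,$$
ignoring events that are null for both measures. Thus $D_1$ is total variation and $D_\infty$ is the largest absolute log-likelihood ratio. Since $F_r'(x)=x^{1/r-1}$, the distance $D_r$ is nondecreasing in $r$.

**Assumption 1 (Regularity).** For some $B\ge1$, $L<\infty$ and $r\in[1,\infty]$, and for all $z,z'$:

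- **R1 [One nondegenerate family]** $B^{-1}\mathrm{vol}\le Q_z\le B\,\mathrm{vol}$.
- **R2 [Lipschitz variation]** $D_r(Q_z,Q_{z'})+D_r(P_z,P_{z'})\le L\,\mathsf d(z,z')$.

No smoothness in $s$ is assumed, and $P_z$ may be discrete or singular. For a differentiable family on a convex $\mathcal Z$, Hölder's inequality gives R2 when the score in $z$ has a bounded $r$-th moment. By Bayes' rule, R2 holds with $r=\infty$ when, in both populations, the log-density of $Z$ given $S=s$ is Lipschitz in $z$ uniformly in $s$. The setting excludes unbounded outcomes and atoms that move with $z$.

## 4 Main Results

Section 4.1 reduces conditional alignment to a single joint problem. Section 4.2 gives the finite-sample consequences.

### 4.1 Exact Conditional Alignment via Joint Optimal Transport

#### 4.1.1 When a Finite Penalty Is Exact

**The First Challenge.** Exactness concerns a continuum of transport problems at once. The following proposition reduces it to a comparison of two of them.

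**Proposition 1.** *Suppose that Assumption 1 holds and that $c$ is continuous.*

*(a) Suppose that $OT_{\beta,\kappa}=OT^{con}$ for a common marginal $Q^Z=P^Z$ with full support. Then the pairs $(Q_z,P_z)$ have potentials with $|\phi_z-\phi_{z'}|\le\beta\,\mathsf d(z,z')^\kappa$ on $\Omega$ for all $z,z'$.*

*(b) Conversely, let $\kappa\le1$, and suppose there are potentials with $\operatorname{osc}(\phi_z-\phi_{z'})\le\beta_1\mathsf d(z,z')^\kappa$ for all $z,z'$. Put $\beta_*=2\beta_1+L^\kappa\operatorname{osc}c$. For arbitrary marginals, every coupling $\pi$ of $Q$ and $P$ satisfies*
$$OT^{con}(Q,P)\le\int\big[c(s,s')+\beta_*\,\mathsf d(z,z')^\kappa\big]\,d\pi.\tag{2}$$

Appendix A.1 contains the proof. By (a), control of the potentials in the supremum norm is necessary for exactness.

**The Second Challenge.** We must now bound how far a potential can move, at its worst point, when both marginals are reweighted.

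**Theorem 1 (Stability).** *Let $c$ be continuous on $\mathbb R^q\times\mathcal S$ and $R$-Lipschitz in its first argument, with $R>0$. Suppose that, for some $K\ge0$ and $\alpha\in(0,1]$ and all $s,h,s'$,*
$$c(s+h,s')+c(s-h,s')-2c(s,s')\le K|h|^{1+\alpha}.$$
*Let $\rho_0,\rho_1$ be probability measures between $B^{-1}\mathrm{vol}$ and $B\,\mathrm{vol}$, and let $\nu_0,\nu_1$ be arbitrary probability measures on $\mathcal S$. Let $(\phi_i,\psi_i)$ be any potentials for $(\rho_i,\nu_i)$. Put $\varepsilon=D_r(\rho_0,\rho_1)+D_r(\nu_0,\nu_1)$.*

*(a) If $r\ne q$, then*
$$\operatorname{osc}_\Omega(\phi_1-\phi_0)\le C\,\varepsilon^{\min\{\alpha,\,r/q\}},$$
*where $C$ depends only on $q,r,\alpha,B,R,K,\Delta$.*

*(b) If $r=\infty$ and $\alpha=1$, then*
$$\operatorname{osc}_\Omega(\phi_1-\phi_0)\le 2^{12}B^2\Delta\,(R+4K\Delta)\log(q+1)\,\varepsilon.$$

Appendix A.2 contains the proof. The idea is that reweighting lets only a little mass cross each level of $\phi_1-\phi_0$, whereas (F3) forces many straight segments to cross it. These two facts are compatible only if the upper level sets shrink quickly. The cost needs no twist or curvature condition. The examples of Appendix A.3 show that the exponent in (a) cannot be increased.

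**Theorem 2 (Exact penalties).** *Let $c(s,s')=|s-s'|^p$ with $p\ge1$. Let $\kappa>0$ and $r\ne q$, and put $\theta=\min\{1,p-1,r/q\}$.*

*(a) Suppose $\kappa\le\theta$. There is a finite $\beta_*$, depending only on $p,q,r,\kappa,B,L,\Delta$, such that under Assumption 1*
$$OT^{con}(Q,P)\le OT_{\beta,\kappa}(Q,P)\qquad\text{for all }\beta\ge\beta_*\text{ and all marginals }Q^Z,P^Z.$$
*If $Q^Z=P^Z$, equality holds. If in addition $\beta>\beta_*$, the optimal joint plans are exactly the plans that keep $z$ fixed and are optimal for almost every pair $(Q_z,P_z)$.*

*(b) Suppose $\kappa>\theta$. There are families satisfying Assumption 1, with $Q^Z=P^Z$ uniform on an interval and every $Q_z$ uniform on $[0,1]^q$, such that $OT_{\beta,\kappa}<OT^{con}$ for every finite $\beta$.*

*(c) For $p=2$, $\kappa=1$ and $r=\infty$, one may take $\beta_*=2^{15}B^2L\Delta^2\log(q+1)$.*

Appendix A.3 contains the proof. For $r>q$, the three natural choices behave as follows.

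| Joint cost | Exact at a finite $\beta$ throughout Assumption 1? |
|---|---|
| $\lvert s-s'\rvert+\beta\,\mathsf d(z,z')$, the form used in [1] | No |
| $\lvert s-s'\rvert^2+\beta\,\mathsf d(z,z')^2$, the form used in [4, 8] | No |
| $\lvert s-s'\rvert^2+\beta\,\mathsf d(z,z')$ | Yes |

With the last cost, a common marginal and $\beta>\beta_*$, the conditional Brenier map is the unique solution of one ordinary OT problem with a Lipschitz cost.

**Remark 1.** When $r=q$, the proof of Theorem 1 gives the bound $C(\varepsilon^\alpha+\varepsilon\log(1/\varepsilon))$ for $\varepsilon\le1/2$, and the counterexamples are unchanged. The only case we leave undecided is therefore $r=q$, $\kappa=1$, $p\ge2$.

#### 4.1.2 Entropy-Regularized Optimal Transport Weights

The algorithm of [1] combines a cost that can fail to be exact with an entropy penalty on the weights. At the population level, this penalty restores exactness.

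**Theorem 3.** *Let $c$ be any continuous cost and let $\lambda>0$. In place of Assumption 1, suppose that $Q^Z=gP^Z$ with $g>0$, and that for all $z,z'$*
$$D_\infty(Q_z,Q_{z'})+D_\infty(P_z,P_{z'})+|\log g(z)-\log g(z')|\le L\,\mathsf d(z,z').$$
*If $\beta\ge\lambda L$, then the unique probability measure $M$ minimizing*
$$OT_\beta(Q,M)+\lambda\,\mathrm{KL}(M\|P)$$
*is $Q^Z\otimes M_z$, where each $M_z$ minimizes $W_c(Q_z,\cdot)+\lambda\,\mathrm{KL}(\cdot\|P_z)$.*

Appendix A.4 contains the proof. These weights reproduce the experimental law of $(X,A)$ exactly. If $c$ is nonnegative and vanishes on the diagonal, comparison with the candidate $Q_z$ also gives $W_c(Q_z,M_z)\le\lambda\,\mathrm{KL}(Q_z\|P_z)$ at every $z$. The threshold $\lambda L$ diverges as $\lambda\to\infty$, so this simpler argument does not yield Theorem 2.

### 4.2 Estimation and Generalization Bound on Long-term HDRC

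In this section $c=|s-s'|^2$, $\kappa=1$, and Assumption 1 holds with $r>q$. Let $\hat Q$ and $\hat P$ be the empirical laws of i.i.d. samples of sizes $n_e$ and $n_o$.

**Theorem 4.** *Let $\mathcal Z=[0,1]^d$ with the Euclidean metric, let $Q^Z=P^Z$, and fix $\beta\ge\beta_*$. With $n=\min(n_e,n_o)\ge2$,*
$$\mathbb E\big|OT_\beta(\hat Q,\hat P)-OT^{con}(Q,P)\big|\le C\begin{cases}n^{-1/2},&2d+q=3,\\ n^{-1/2}\log n,&2d+q=4,\\ n^{-1/(d+q/2)},&2d+q\ge5,\end{cases}$$
*where $C$ depends only on $d,q,\beta,\Delta$.*

Appendix A.5 contains the proof. The estimator is one linear program, and it has no parameter that depends on $n$. In every dimension, its rate is polynomially faster than the rate $n^{-1/(d+\max\{2,q\})}$ that [10] obtains up to a logarithm. The assumptions of [10] are weaker, however: they require only a Lipschitz cost and $W_1$-Lipschitz conditional laws. We do not claim minimax optimality.

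We now return to the HDRC. Let $\mathcal W$ be a class of weight functions with
$$|\log w|\le b,\qquad|\log w(z,s)-\log w(z',s)|\le b\,\mathsf d(z,z').$$
Let $N(t)$ be the size of a $t$-net of $\{\log w:w\in\mathcal W\}$ in the supremum norm.

Write $P^w$ for the observational law reweighted by $w$ and normalized, and put $\mu_w(z)=\int m(z,s)P^w_z(ds)$. For a predictor $\hat\mu$, define
$$\mathcal E_{cf}(\hat\mu)=\int(\hat\mu-\mu)^2\,dQ^Z,\qquad\mathcal E_f^w(\hat\mu)=\int(\hat\mu-\mu_w)^2\,d(P^w)^Z.$$
In a completely randomized experiment, $\mathcal E_{cf}$ is the squared error integrated over covariates and doses. The quantity $\mathcal E^w_f$ is the excess risk of weighted least squares on the observational data.

Split the observational sample into batches $\mathcal B_j$, and let $\omega_j$ be the share of the total weight in batch $j$. The mini-batch objective is
$$m\text{-}OT(w)=\sum_j\omega_j\,OT_\beta(\hat Q,\hat P^w_{\mathcal B_j}).$$

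**Theorem 5.** *Suppose that (1) holds and that every $m(z,\cdot)$ is $\Lambda$-Lipschitz, with $\Lambda>0$. Fix $L'<\infty$. There is a finite $\beta_0$, depending only on $q,r,B,L,\Delta,b,\Lambda,L'$, with the following property.*

*Fix $\beta\ge\beta_0$, $t>0$ and $\zeta\in(0,1)$, and put $H=\Delta^2+\beta\operatorname{diam}\mathcal Z$. With probability at least $1-\zeta$, simultaneously for all $w\in\mathcal W$ and all $\hat\mu$ such that $(\hat\mu-\mu)^2$ is $L'$-Lipschitz,*
$$\mathcal E_{cf}(\hat\mu)\le2\mathcal E_f^w(\hat\mu)+2\Lambda^2\left[m\text{-}OT(w)+4Ht+H\Big(\frac1{\sqrt{n_e}}+\frac{e^{2b}}{\sqrt{n_o}}\Big)\sqrt{\frac{\log(2N(t)/\zeta)}2}\right].$$

Appendix A.6 contains the proof. The weights may be fitted on the same data, and $\mathcal W$ need not contain weights that remove the confounding. One transport term controls both the observed and the unobserved confounding, so no separate term for covariate balance appears.

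## 5 Conclusion

Under Assumption 1 with $r>q$ and a common marginal, quadratic conditional OT over a continuous variable is exactly an ordinary OT problem. The conditioning variable must be penalized without squaring its distance. This supplies the inequality on which OT weighting for long-term dose-response curves relies, and it turns the training objective into a bound on residual confounding.

Two questions remain open: the boundary case in Remark 1, and whether the factor $\log(q+1)$ is necessary. Our constants are not optimized, and the threshold depends on $B$ and $L$, which are usually unknown.

## Appendix A: Proof Details

### A.1 Proof of Proposition 1

(a) Let $(\Phi,\Psi)$ be potentials for the joint problem. For every $z$, the pair $(\Phi(z,\cdot),\Psi(z,\cdot))$ is feasible for $(Q_z,P_z)$. Its duality gap is nonnegative, and it is continuous in $z$ by R2 and (F2). The gap integrates to zero against a measure of full support, so it vanishes at every $z$.

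Fix $z$ and $s$. Since $Q_z$ has full support, some $s'$ satisfies $\Phi(z,s)+\Psi(z,s')=c(s,s')$. Hence
$$\Phi(z',s)\le c(s,s')+\beta\,\mathsf d(z,z')^\kappa-\Psi(z,s')=\Phi(z,s)+\beta\,\mathsf d(z,z')^\kappa.$$
Exchange $z$ and $z'$, and take $\phi_z=\Phi(z,\cdot)$.

(b) Normalize all the $\phi_z$ to vanish at one fixed point of $\Omega$, and let $\psi_z$ be the $c$-transform of $\phi_z$. Then
$$\|\psi_z-\psi_{z'}\|_\infty\le\|\phi_z-\phi_{z'}\|_\infty\le\beta_1\mathsf d(z,z')^\kappa.$$
Put $k(z)=\int\psi_z\,dP_z$. We have $\mathrm{TV}(P_z,P_{z'})\le\min\{1,L\,\mathsf d(z,z')\}\le L^\kappa\mathsf d(z,z')^\kappa$, so
$$|k(z)-k(z')|\le(\beta_1+L^\kappa\operatorname{osc}c)\,\mathsf d(z,z')^\kappa.$$
Together with $\phi_{z'}+\psi_{z'}\le c$, these bounds give
$$[\phi_z(s)+k(z)]+[\psi_{z'}(s')-k(z')]\le c(s,s')+\beta_*\mathsf d(z,z')^\kappa.$$
Integrate against $\pi$. The first bracket integrates to $OT^{con}(Q,P)$ and the second to zero. ∎

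### A.2 Proof of Theorem 1

The argument uses $\varepsilon$ only as an upper bound on the sum of the two distances, so we may assume $\varepsilon>0$. Extend $\phi_i$ to $\mathbb R^q$ by $\phi_i(s)=\min_{s'}[c(s,s')-\psi_i(s')]$. The extensions are $R$-Lipschitz. Put
$$u=\phi_1-\phi_0,\qquad v=\psi_0-\psi_1.$$
Since $\operatorname{osc}_\Omega u\le2R\Delta$, we may also assume $\varepsilon\le1/2$. All level sets of $u$ are taken inside $\Omega$.

**Step 1: Comparison of level sets.** Let $\pi_i$ be an optimal plan for $(\rho_i,\nu_i)$. On the support of $\pi_0$,
$$v(s')-u(s)=c(s,s')-\phi_1(s)-\psi_1(s')\ge0.\tag{A.1}$$
In the same way, $v(s')\le u(s)$ on the support of $\pi_1$. Hence, for every real $y$,
$$\rho_0(u>y)\le\nu_0(v>y),\qquad\nu_1(v>y)\le\rho_1(u>y).\tag{A.2}$$

**Step 2: A slope at scale $\ell$.** For $\ell>0$, define the continuous function
$$J(s)=\max_{|h|\le\ell}\big[\phi_1(s+h)-\phi_1(s)+\phi_0(s-h)-\phi_0(s)\big].$$
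It satisfies $0\le J\le2R\ell$. For $(s,s')$ in the support of $\pi_0$, feasibility and (A.1) give
$$\phi_1(s+h)-\phi_1(s)\le c(s+h,s')-c(s,s')+v(s')-u(s),$$
$$\phi_0(s-h)-\phi_0(s)\le c(s-h,s')-c(s,s').$$
Adding these, we obtain
$$J(s)\le v(s')-u(s)+K\ell^{1+\alpha}\qquad\text{on the support of }\pi_0.\tag{A.3}$$

Next, take a segment from $s_0$ to $s_1$, with length $T$ and unit direction $e$. Write $f_i(x)=\phi_i(s_0+xe)$. The Lipschitz bound gives
$$\int_0^T[f_1(x+\ell)-f_1(x)]\,dx=\int_0^\ell[f_1(T+x)-f_1(x)]\,dx\ge\ell\,[f_1(T)-f_1(0)]-R\ell^2,$$
$$\int_0^T[f_0(x-\ell)-f_0(x)]\,dx=\int_0^\ell[f_0(-x)-f_0(T-x)]\,dx\ge-\ell\,[f_0(T)-f_0(0)]-R\ell^2.$$
Choosing $h=\ell e$ in the definition of $J$ therefore bounds its arc-length integral:
$$\int_{[s_0,s_1]}J\ \ge\ \ell\,[u(s_1)-u(s_0)]-2R\ell^2.\tag{A.4}$$

**Step 3: Halving a level set.**

**Lemma 1.** *Let $0<V\le1/2$. Suppose that $\mathrm{vol}(u>t)\le V$ and $\eta:=\varepsilon V^{-1/r}\le1/2$. Put*
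$$\tau=\frac{4^{1/q}-1}{(2/V)^{1/q}-1}\in(0,1],\qquad\ell=64B^2\Delta\tau\eta,\qquad\delta=4R\ell+16K\Delta\tau\ell^\alpha.$$
*Then $\mathrm{vol}(u>t+\delta)\le V/2$.*

*Proof.* We first bound the integral of $J$ over the slab $\Sigma=\{t<u<t+\delta\}$.

Fix $y\ge t$. Let $x_0=\rho_0(u>y)\le BV$ and $x_1=\nu_0(v>y)\ge x_0$. By (A.2),
$$F_r(x_1)\le F_r(\nu_1(v>y))+D_r(\nu_0,\nu_1)\le F_r(\rho_1(u>y))+D_r(\nu_0,\nu_1)\le F_r(x_0)+\varepsilon.$$
Concavity of $F_r$ gives $x_1-x_0\le\varepsilon x_1^{1-1/r}$. If $x_1>2BV$, this would imply $x_1/2<x_1-x_0\le\eta x_1\le x_1/2$, which is impossible. So $x_1\le2BV$, and by (A.1),
$$\pi_0\big(u(s)\le y<v(s')\big)=x_1-x_0\le2B\eta V.\tag{A.5}$$

Let $(s,s')$ lie in the support of $\pi_0$, with $s\in\Sigma$. From (A.3) and $J\le2R\ell\le\delta$,
$$\big(J(s)-K\ell^{1+\alpha}\big)_+\le\min\{v(s')-u(s),\,\delta\}\le\int_t^{t+2\delta}\mathbf 1\{u(s)\le y<v(s')\}\,dy.$$
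Integrate against $\pi_0$, and use (A.5), $\mathrm{vol}\le B\rho_0$ and $\mathrm{vol}(\Sigma)\le V$. This yields
$$\int_\Sigma J\,d\mathrm{vol}\le V\big(4B^2\eta\delta+K\ell^{1+\alpha}\big).\tag{A.6}$$

Now suppose the conclusion fails. Choose $E\subset\{u>t+\delta\}$ with $\mathrm{vol}(E)=V/2$, and let $\xi_\sigma$ be as in (F3). Every $\xi_\sigma$ has density at most $2/V$. The choice of $\tau$ gives
$$(1-\tau)(V/2)^{1/q}+\tau=(2V)^{1/q},$$
so $\xi_\tau$ has density at most $1/(2V)$. Hence $u(\xi_\tau)\le t$ with probability at least $1/2$.

On that event, $[\xi_0,\xi_\tau]$ contains a subsegment whose interior lies in $\Sigma$ and whose endpoints have $u$-values $t$ and $t+\delta$. By (A.4), the integral of $J$ along this subsegment is at least $\ell\delta-2R\ell^2\ge\ell\delta/2$. Take expectations, and use $J\ge0$, $|\xi_1-\xi_0|\le\Delta$ and (A.6):
$$\begin{aligned}\frac{\ell\delta}4&\le\Delta\int_0^\tau\mathbb E\big[(J\mathbf 1_\Sigma)(\xi_\sigma)\big]\,d\sigma\le\frac{2\Delta\tau}V\int_\Sigma J\,d\mathrm{vol}\\&\le8B^2\Delta\tau\eta\delta+2K\Delta\tau\ell^{1+\alpha}=\frac{\ell\delta}8+\frac{\ell(\delta-4R\ell)}8<\frac{\ell\delta}4.\end{aligned}$$
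This contradiction proves the lemma. ∎

**Step 4: Iteration.** Let $t_1$ be a median of $u$ under $\mathrm{vol}$. Let $\eta_k,\tau_k,\delta_k$ be the quantities of Lemma 1 for $V=2^{-k}$, and put $t_{k+1}=t_k+\delta_k$. Let $k_*$ be the first $k\ge1$ with $\eta_k=\varepsilon2^{k/r}>1/2$. Thus $k_*=\infty$ when $r=\infty$. By induction, $\mathrm{vol}(u>t_k)\le2^{-k}$ for every finite $k\le k_*$.

Shrink $\Omega$ toward a maximizer of $u$ by any ratio in $(2^{-k/q},1]$. The resulting subset of $\Omega$ has volume greater than $2^{-k}$, so it contains a point where $u\le t_k$. Therefore
$$\max_\Omega u-t_1\le\sum_{j<k}\delta_j+2R\Delta\,2^{-k/q}\qquad\text{for finite }k\le k_*.\tag{A.7}$$
Exchanging the two transport problems gives the same bound for $t_1-\min_\Omega u$.

*Part (a).* Put $\gamma=\min\{\alpha,r/q\}$ and $\sigma_k=2^{-k/q}$. Since $\tau_k\le C\sigma_k$,
$$\delta_k\le C\big(\eta_k\sigma_k+\eta_k^\alpha\sigma_k^{1+\alpha}\big).$$
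For finite $r$, the definition of $k_*$ gives $\sigma_{k_*}<(2\varepsilon)^{r/q}$.

The terms $\eta_k\sigma_k=\varepsilon2^{k(1/r-1/q)}$ form a geometric sequence. If $r>q$, their sum is at most $C\varepsilon$. If $r<q$, their sum over $k<k_*$ is at most a constant times the last term, and so at most $C\varepsilon^{r/q}$. If $r=q$, the sum is at most $C\varepsilon\log(1/\varepsilon)$, which is the case in Remark 1.

For $k<k_*$ we have $\eta_k^\alpha\sigma_k\le\eta_k^\gamma\sigma_k\le\varepsilon^\gamma$. The remaining terms therefore sum to at most $\varepsilon^\gamma\sum_k\sigma_k^\alpha\le C\varepsilon^\gamma$. Apply (A.7) with $k=k_*$, or let $k\to\infty$ if $r=\infty$.

*Part (b).* Here $\eta_k=\varepsilon$, so $\delta_k\le2^8B^2\Delta(R+4K\Delta)\,\tau_k\,\varepsilon$. Put $y=(\log2)/q$ and $x=e^{-y/2}$. Convexity of $\sinh$ on $[0,\infty)$ gives
$$\tau_k=\frac{\sinh y}{\sinh((k+1)y/2)}\,x^{k-1}\le\frac{2x^{k-1}}{k+1}.$$
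We have $x\ge2^{-1/2}$ and $1/(1-x)\le1+2/y\le1+3q\le(q+1)^2$. Hence
$$\sum_{k\ge1}\tau_k\le\frac2x\log\frac1{1-x}\le8\log(q+1).$$
Let $k\to\infty$ in (A.7), and add the bounds on the two sides of the median. ∎

### A.3 Proof of Theorem 2

(a) Since $0<\kappa\le\theta$, we have $p>1$. Multiply $|s-s'|^p$ by a smooth, compactly supported function of $s$ that equals one on $\Omega$. This changes none of the transport problems. The new cost satisfies the hypotheses of Theorem 1 with $\alpha=\min\{1,p-1\}$. Hence
$$\operatorname{osc}(\phi_z-\phi_{z'})\le\min\big\{C(L\,\mathsf d(z,z'))^\theta,\ 2R\Delta\big\}\le\beta_1\mathsf d(z,z')^\kappa$$
for a suitable $\beta_1$. Proposition 1(b) now gives (2), and with it the stated inequality. For equal marginals, the reverse inequality was noted in Section 3.2.

By (2), the joint cost of any plan $\pi$ is at least $OT^{con}+(\beta-\beta_*)\int\mathsf d^\kappa\,d\pi$. So for equal marginals and $\beta>\beta_*$, an optimal plan has $z=z'$ almost surely. Its conditional plans couple $Q_z$ and $P_z$ at average cost $OT^{con}$, so almost all of them are optimal. Conversely, every such plan has cost $OT^{con}=OT_{\beta,\kappa}$.

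(b) We give two examples. Both have $\Omega=[0,1]^q$, $Q_z=\mathrm{vol}$, and a common uniform marginal on an interval. Suppose that equality holds at some finite $\beta$. Proposition 1(a) then provides potentials with
$$|\phi_z-\phi_{z'}|\le\beta|z-z'|^\kappa.\tag{A.8}$$

*The case $\kappa>\min\{1,p-1\}$.* Let $\mathcal Z=[-1/2,1/2]$, and let $P_z$ have density $1+z(2s_1-1)$ on the cube. Then R2 holds with $L=2$ for every $r$.

The increasing rearrangement $T=T_z(s_1)$ of the first coordinate satisfies $T-s_1=zT(1-T)$. The map that applies $T_z$ and fixes the other coordinates is optimal, because $|s-s'|^p\ge|s_1-s_1'|^p$. For $s_1\in[1/4,3/4]$ we have $T\in[1/8,7/8]$, and so $T(1-T)\ge1/10$.

Let $z\neq0$, and let $s'$ be the image of $s$. The Lipschitz function $\phi_z$ touches $c(\cdot,s')-\psi_z(s')$ from below at $s$. Along any line parallel to the first axis, it follows that
$$\partial_1\phi_z=-p\,\operatorname{sign}(z)\,|T-s_1|^{p-1}\quad\text{for almost every }s_1\in[1/4,3/4].$$
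Integration gives $\operatorname{osc}(\phi_z-\phi_{-z})\ge(z/10)^{p-1}$ for $z>0$. If $\kappa>p-1$, this contradicts (A.8) as $z\to0$. If $\kappa>1$, then (A.8) forces $\phi_z$ to be independent of $z$, which is again a contradiction.

*The case $\kappa>r/q$.* Here $r$ is finite. Let $\mathcal Z=[0,1/2]$ and $\mathcal S=\{-\mathbf 1,\mathbf 1\}$, where $\mathbf 1=(1,\dots,1)$. Let $P_z$ put mass $z^r$ on $-\mathbf 1$. R2 holds because $z$ and $(1-z^r)^{1/r}$ are Lipschitz on $\mathcal Z$.

The function $f(s)=|s+\mathbf 1|^p-|s-\mathbf 1|^p$ vanishes at the origin. On the cube,
$$f(s)\ge|s+\mathbf 1|-|s-\mathbf 1|\ge c_0|s|,\qquad c_0=\frac{4}{3\sqrt q}.$$
Put $t_z=\psi_z(-\mathbf 1)-\psi_z(\mathbf 1)$. Up to an additive constant,
$$\phi_z=c(\cdot,\mathbf 1)+\min\{0,f-t_z\}.$$
Points sent to $-\mathbf 1$ have $f\le t_z$, and points sent to $\mathbf 1$ have $f\ge t_z$. Thus $t_0\le0$. For $z>0$ we have $0<t_z\le\max f$ and
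$$z^r\le\mathrm{vol}(f\le t_z)\le(t_z/c_0)^q.$$
Hence $\operatorname{osc}(\phi_z-\phi_0)=t_z\ge c_0z^{r/q}$, which contradicts (A.8) as $z\to0$.

(c) Fix $s_0'\in\mathcal S$. The quadratic cost differs from $-2\langle s,s'-s'_0\rangle$ by a function of $s$ plus a function of $s'$. Such terms do not affect differences of potentials. The bilinear cost has $R=2\Delta$ and $K=0$, so Theorem 1(b) gives $\beta_1=2^{13}B^2L\Delta^2\log(q+1)$. The threshold in Proposition 1(b) is at most $2\beta_1+L\Delta^2$, which does not exceed the stated value. ∎

### A.4 Proof of Theorem 3

The $Q_z$ are mutually equivalent, and so are the $P_z$. Replace $\Omega$ and $\mathcal S$ by the respective common supports. Convexity plays no role here.

By (F1), the minimax theorem and the Gibbs variational formula, the value of the problem at $z$ equals
$$\sup_\psi\Big\{\int\psi^c\,dQ_z-\lambda\log\int e^{-\psi/\lambda}\,dP_z\Big\},$$
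where $\psi^c$ is the $c$-transform of $\psi$. This is the usual entropy-transport duality [23]. We may restrict $\psi$ to $c$-transforms, so the Arzelà–Ascoli theorem gives a maximizer $\psi_z$. Normalize it by $\int e^{-\psi_z/\lambda}dP_z=1$. Equality of the primal and dual values then forces $M_z=e^{-\psi_z/\lambda}P_z$. It also shows that $(\phi_z,\psi_z)$, with $\phi_z=\psi_z^c$, are potentials for $(Q_z,M_z)$.

Fix $z,z'$. Put $\varepsilon_Q=D_\infty(Q_z,Q_{z'})$ and $\varepsilon_P=D_\infty(P_z,P_{z'})$. Let $u=\phi_{z'}-\phi_z$ and $E=\{\psi_z-\psi_{z'}>t\}$. The comparison (A.2) used only (F1), so it applies here:
$$M_{z'}(E)\le Q_{z'}(u>t)\le e^{\varepsilon_Q}Q_z(u>t)\le e^{\varepsilon_Q}M_z(E).$$
On the other hand, the formula for $M_z$ gives $M_{z'}(E)\ge e^{t/\lambda-\varepsilon_P}M_z(E)$. If $t>\lambda(\varepsilon_Q+\varepsilon_P)$, the open set $E$ is therefore null, and hence empty. By symmetry,
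$$\|\psi_z-\psi_{z'}\|_\infty\le\lambda(\varepsilon_Q+\varepsilon_P).$$

Put $\Phi(z,s)=\phi_z(s)+\lambda\log g(z)$ and $\Psi(z,s')=\psi_z(s')-\lambda\log g(z)$. Then $\Psi$ is $\lambda L$-Lipschitz in $z$, so $(\Phi,\Psi)$ is feasible for the joint cost. Moreover, $M^*:=e^{-\Psi/\lambda}P$ equals $Q^Z\otimes M_z$. For every probability measure $M$,
$$OT_\beta(Q,M)+\lambda\,\mathrm{KL}(M\|P)\ge\int\Phi\,dQ+\int\Psi\,dM+\lambda\,\mathrm{KL}(M\|P)=\int\Phi\,dQ+\lambda\,\mathrm{KL}(M\|M^*).$$
Equality holds at $M^*$, because
$$OT_\beta(Q,M^*)\le OT^{con}(Q,M^*)=\int\Phi\,dQ+\int\Psi\,dM^*.$$
Hence $M^*$ is the unique minimizer. ∎

### A.5 Proof of Theorem 4

By Theorem 2, $OT^{con}(Q,P)=OT_\beta(Q,P)$. The rest follows the chaining argument of Chizat et al. [24].

Take a cube containing $\Omega\cup\mathcal S$. By (F1), the potentials of both the empirical and the population problem can be chosen in one class $\mathcal F$. Its members are uniformly bounded and $\beta$-Lipschitz in $z$. In addition, $f(z,s)-|s|^2$ is concave and uniformly Lipschitz in $s$ on the cube. Using the potentials of each problem as a feasible pair in the other gives
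$$\big|OT_\beta(\hat Q,\hat P)-OT_\beta(Q,P)\big|\le\sup_{f\in\mathcal F}\Big|\int f\,d(\hat Q-Q)\Big|+\sup_{f\in\mathcal F}\Big|\int f\,d(\hat P-P)\Big|.$$

Bounded, uniformly Lipschitz, concave functions on a cube in $\mathbb R^q$ have metric entropy $O(t^{-q/2})$ at scale $t$ in the supremum norm [25]. Apply this at each point of a grid of mesh $t$ in $\mathcal Z$. The entropy of $\mathcal F$ is then $O(t^{-d-q/2})$. Dudley's inequality bounds each expected supremum by
$$C\inf_{0<t_0<1/2}\Big\{t_0+n^{-1/2}\int_{t_0}^1t^{-(2d+q)/4}\,dt\Big\}.$$
Optimizing over $t_0$ gives the three rates. ∎

### A.6 Proof of Theorem 5

**Step 1: Reweighting preserves R2.** For $r=\infty$, we have $D_\infty(P^w_z,P^w_{z'})\le2(L+b)\,\mathsf d(z,z')$.

For finite $r$, put $G_E(z,z')=\big(\int_Ew(z',s)P_z(ds)\big)^{1/r}$. This function is bounded and Lipschitz in $z'$, uniformly in $E$ and $w$. It is also the $L^r(0,e^b)$ norm of
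$$y\mapsto P_z\big(E\cap\{w(z',\cdot)>y\}\big)^{1/r}.$$
By R2 and Minkowski's inequality, it is therefore uniformly Lipschitz in $z$. Since $G_{\mathcal S}\ge e^{-b}$, the ratio $P_z^w(E)^{1/r}=G_E(z,z)/G_{\mathcal S}(z,z)$ is uniformly Lipschitz as well.

In both cases, all the pairs $(Q,P^w)$ satisfy Assumption 1 with a single constant $L_1$. They therefore satisfy (2) with a single $\beta_*$.

**Step 2: The population bound.** By (1) and the Lipschitz property of $m$,
$$(\mu_w(z)-\mu(z))^2\le\Lambda^2W_c(Q_z,P^w_z).$$
By (F2), the map $z\mapsto W_c(Q_z,P_z^w)$ is $\Delta^2L_1$-Lipschitz. Let $\pi$ be optimal for $OT_\beta(Q,P^w)$, and put $I=\int\mathsf d(z,z')\,d\pi$. Then
$$\begin{aligned}\mathcal E_{cf}(\hat\mu)&\le\int(\hat\mu-\mu)^2\,d(P^w)^Z+L'I\\&\le2\mathcal E_f^w(\hat\mu)+2\Lambda^2\big[OT^{con}(Q,P^w)+\Delta^2L_1I\big]+L'I.\end{aligned}$$
Set $\beta_0=\beta_*+\Delta^2L_1+L'/(2\Lambda^2)$. For $\beta\ge\beta_0$, inequality (2) gives
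$$\mathcal E_{cf}(\hat\mu)\le2\mathcal E_f^w(\hat\mu)+2\Lambda^2\,OT_\beta(Q,P^w).\tag{A.9}$$

**Step 3: Passing to the sample.** Put $x=\sqrt{\log(2N(t)/\zeta)/2}$. For each $w$ in the net, choose potentials $(\Phi,\Psi)$ for $(Q,P^w)$ with oscillations at most $H$ and with $\int\Psi\,dP^w=0$. Then $\int\Phi\,dQ=OT_\beta(Q,P^w)$, and feasibility gives
$$OT_\beta(\hat Q,\hat P^w)\ge\int\Phi\,d\hat Q+\frac{\int w\Psi\,d\hat P}{\int w\,d\hat P}.$$
The function $w\Psi$ has $P$-mean zero and takes values in an interval of length $e^bH$. The denominator is at least $e^{-b}$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$, every $w$ in the net satisfies
$$OT_\beta(Q,P^w)\le OT_\beta(\hat Q,\hat P^w)+Hx\big(n_e^{-1/2}+e^{2b}n_o^{-1/2}\big).$$

Changing $\log w$ by at most $t$ moves each of $P^w$ and $\hat P^w$ by at most $1-e^{-2t}\le2t$ in total variation. By (F2), the last bound extends to all of $\mathcal W$ with an extra term $4Ht$.

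Finally, the mixture of the optimal batch plans with coefficients $\omega_j$ couples $\hat Q$ and $\hat P^w$, as in [1, Theorem 3]. Hence $OT_\beta(\hat Q,\hat P^w)\le m\text{-}OT(w)$. Substituting into (A.9) completes the proof. ∎

## References

[1] Z. Yang, W. Chen, R. Cai, Y. Yan, Z. Hao, Z. Yu, Z. Zou, J. Xu, P. Zhen, J. Guo. Long-term causal inference with continuous treatment: Generalization bound via optimal transport weights. arXiv:2406.19195.

[2] S. Athey, R. Chetty, G. Imbens. Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.

[3] H. Ma, D. Frauen, V. Melnychuk, S. Feuerriegel. Orthogonal learner for estimating heterogeneous long-term treatment effects. arXiv:2604.00915.

[4] G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 2010.

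[5] B. Hosseini, A. W. Hsu, A. Taghvaei. Conditional optimal transport on function spaces. arXiv:2311.05672.

[6] J. Chemseddine, P. Hagemann, G. Steidl, C. Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. arXiv:2403.18705.

[7] G. Kerrigan, G. Migliorini, P. Smyth. Dynamic conditional optimal transport through simulation-free flows. arXiv:2404.04240.

[8] R. Baptista, A.-A. Pooladian, M. Brennan, Y. Marzouk, J. Niles-Weed. Conditional simulation via entropic optimal transport: Toward non-parametric estimation of conditional Brenier maps. arXiv:2411.07154.

[9] S. Lin, Z. Gao, J. Blanchet, P. Glynn. Tightening causal bounds via covariate-aware optimal transport. arXiv:2502.01164.

[10] S. Lin, Z. Gao, J. Blanchet, P. Glynn. Causal partial identification via conditional optimal transport. *AISTATS*, 2026. arXiv:2506.00257.

[11] H. K. Cheng, A. Schwing. The curse of conditions: Analyzing and improving optimal transport for conditional flow-based generation. arXiv:2503.10636.

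[12] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[13] A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023. arXiv:2103.05934.

[14] O. Mischler, D. Trevisan. Quantitative stability in optimal transport for general power costs. arXiv:2407.19337.

[15] Y. Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272.

[16] G. Loeper. On the regularity of the polar factorization for time dependent maps. *Calc. Var. Partial Differential Equations*, 2005.

[17] A. González-Sanz, S. Sheng. Linearization of Monge–Ampère equations and statistical applications. arXiv:2408.06534.

[18] G. Carlier, M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.*, 2020.

[19] A. González-Sanz, M. Nutz. Stability of quadratically regularized optimal transport. arXiv:2605.27883.

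[20] M. Jacobs, I. Kim, J. Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557.

[21] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

[22] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[23] M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.

[24] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

[25] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
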